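\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{defi}{\textbf{Definition}}
\newtheorem{thom}{\textbf{Theorem}}
\newtheorem{lema}{\textbf{Lemma}}
\newtheorem{cor}{\textbf{Corollary}}
\newtheorem{rek}{\textbf{Remark}}
\newtheorem{pbm}{\textbf{Problem}}

\newcommand{\BR}{\textup{B}}
\newcommand{\ST}{\textup{ST}}
\newcommand{\WR}{\textup{WR}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\GB}{\mathcal{G}_{\textup{B}}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\QB}{\mathbb{Q}_{\textup{B}}^{\#}}
\newcommand{\QN}{\mathbb{Q}_{\textup{N}}^{\#}}
\newcommand{\QST}{\mathbb{Q}_{\textup{ST}}^{\textup{J}\#}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Evaluation and Learning in Multi-Player Games: Tight Memory Bounds for Best- and Better-Response Self-Play}
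\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent that prepares for a competition by self-play should learn exactly the strategies that its evaluation metric prefers. Yan \emph{et al.} proved this agreement for strictly best-response self-play in two-player symmetric games without pure Nash equilibria. This paper extends the agreement to all finite games and determines the memory that it requires. First, we replace the hypothesis of Yan \emph{et al.} by a necessary and sufficient one. Then we consider $m\ge3$ players with at most $n$ strategies each. We prove that $\Theta(\min\{n,mn/\log n\})$ stored strategies per player are sufficient and, in the worst case, necessary for best-response self-play, with constants independent of both $m$ and $n$. The dependence on $m$ comes from two pebbling results: a schedule that balances pebbles among colours, and a linear space lower bound for local expanders. Finally, we show that for weakly better-response self-play two stored strategies per player suffice in every finite game, and that one does not.
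\end{abstract}

\begin{IEEEkeywords}
Game theory, self-play, sink equilibrium, finite memory, graph pebbling
\end{IEEEkeywords}

\section{Introduction}

\emph{Problem description and motivation:} An agent entering a competition has to fix its strategy without seeing those of its rivals. It needs a metric that says which strategies are worth submitting and a training procedure that finds them. For two-player symmetric games, Yan \emph{et al.} \cite{yan} proposed the best-dominating (BD) metric, which prefers the strategies in the sink equilibria of the best-response digraph. Their main theorem \cite[Theorem~1]{yan} says that strictly best-response self-play learns exactly these strategies if the game has no self best-response strategy and no mutual best-response pair, that is, no pure Nash equilibrium. They show by examples that the conclusion can fail otherwise, and they leave multi-player asymmetric games open.

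With three or more players a new obstacle appears. A best response depends on several opposing strategies, and the learner must hold all of them at once. A learner that keeps one strategy per player may therefore never meet the combination that leads to a preferred strategy. This paper determines how many strategies each player has to keep.

\emph{Literature review:} Sink equilibria were introduced in \cite{goemans}. They underlie evaluation methods such as $\alpha$-Rank \cite{alpharank} and are surveyed in \cite{biggar}. The recent work \cite{karelas} counts best-response cycles in random two-player games, including symmetric ones, through the bipartite digraph that we also use. Best responses are almost surely unique there, whereas we allow ties.

Product sets closed under best or better responses go back to \cite{basu,ritzberger}, and our metrics use their pure-strategy versions. Hurkens \cite{hurkens} proved that best responses to beliefs formed from a sufficiently long history lead to a minimal closed set. Josephson \cite{josephson} and Saran and Serrano \cite{saran} proved analogous results for better responses, when players sample a sufficiently small part of the history. These processes use a window of past play. Ours uses a pool of stored strategies, as in population-based training \cite{psro}, and we ask for the least size of the pool.

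Our tool is the pebble game. A directed acyclic graph (DAG) with $N$ nodes and in-degree $d$ can be pebbled with $O(dN/\log N)$ pebbles \cite{hpv}; see \cite{bilardi} for a refinement in terms of the number of edges. The bound is tight for $d=2$ \cite{ptc}. These results count all pebbles together. In our problem they give only $O(m^2n/\log n)$ and $\Omega(n/\log n)$ strategies per player, and neither has the correct dependence on $m$. Our lower bound uses the local expanders of \cite{egs}. Their cumulative pebbling cost was determined in \cite{abp18}, while we need their space cost.

\emph{Contributions:} We study self-play in which each player stores $L$ strategies. For $L=1$ it includes both algorithms of \cite{yan}, and for two-player symmetric games our best-response metric is the BD metric.
\begin{enumerate}[label=(\roman*)]
\item We identify what strictly best-response self-play with $L=1$ learns in every two-player game. The conclusion of \cite[Theorem~1]{yan} holds if and only if the strategies occurring in pure Nash equilibria form a union of sink equilibria. That theorem is the case of the empty union.
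\item For $m\ge3$ players, best-response self-play learns exactly the preferred strategies in every game once $L\ge\min\{n,42mn/\log n\}$. This is optimal up to an absolute constant for all $m\ge3$ and $n\ge2$, even for games with unique best responses and no pure Nash equilibrium.
\item Weakly better-response self-play with $L=2$ learns exactly the preferred strategies in every finite game, and $L=1$ does not suffice. The metric here refines the non-dominated metric, for which \cite[Theorem~2]{yan} gives in general only an inclusion.
\end{enumerate}

\emph{Paper organisation:} Section~\ref{sec:problem} states the problems. Section~\ref{sec:model} defines the metrics and the algorithm, and Section~\ref{sec:main} proves the results. Section~\ref{sec:examples} works through two examples, and Section~\ref{sec:conclusion} concludes.

\noindent\textbf{Notations.} We write $[k]=\{1,\dots,k\}$, and logarithms have base $2$. Intervals of nodes or times consist of integers. The nodes of a DAG are numbered so that each edge goes from a smaller node, the parent, to a larger one, the child. Table~\ref{tab:notation} collects the recurring symbols.

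\begin{table}[t]
\caption{Notation Table}\label{tab:notation}
\centering
\begin{tabular}{p{.18\linewidth}p{.68\linewidth}}
\hline
Symbol & Description\\
\hline
$m$, $n$ & Number of players; bound on strategies per player\\
$L$ & Number of memory slots per player\\
$R^i(y)$ & Responses of player $i$ at the joint strategy $y$\\
$\cl(y)$ & Smallest closed box containing $y$\\
$\mathcal P_R^i$, $\mathcal L_R^i(L)$ & Preferred and learnt strategies of player $i$\\
$L_R^*(m,n)$ & Memory threshold of the rule $R$\\
\hline
\end{tabular}
\end{table}

\section{Problem Statement}\label{sec:problem}

\subsection{Multi-Player Normal-Form Games}

A game has players $i\in[m]$, where $m\ge2$. Player $i$ has a strategy set $\mathcal S^i$ with at most $n$ elements, where $n\ge2$, and a real payoff $J^i(y)$ at each joint strategy $y=(y^i,y^{-i})\in\prod_j\mathcal S^j$. This includes finite stochastic games played with stationary deterministic strategies. The best responses of player $i$ form the set
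\[
\mathbb B^i(y^{-i})=\operatorname*{arg\,max}_{s\in\mathcal S^i}J^i(s,y^{-i}).
\]
A joint strategy $y$ is a \emph{pure Nash equilibrium (PNE)} if $y^i\in\mathbb B^i(y^{-i})$ for all $i$. The game is \emph{symmetric} if all players have the same strategy set $\mathcal S$, and each payoff is the same function of the player's own strategy and the multiset of opposing strategies. We then write $\mathbb B$ for $\mathbb B^i$.

\subsection{Problem of Interest}

The learner stores a few strategies for each player. It obtains new ones only by training a player against stored opponents.

\begin{pbm}[Agreement]
In which games does self-play learn exactly the preferred strategies?
\end{pbm}

\begin{pbm}[Memory]
How many strategies must each player store for this agreement to hold in all games with given $m$ and $n$?
\end{pbm}

\section{Strategy Evaluation and Learning}\label{sec:model}

This section extends the metrics and algorithms of \cite{yan} to arbitrary finite games.

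\subsection{Sink Equilibrium}

\begin{defi}[Sink equilibrium, \cite{goemans}]
A \emph{sink equilibrium (SE)} of a finite digraph is the node set of a strongly connected component that no edge leaves.
\end{defi}

Equivalently, an SE is a minimal nonempty set of nodes that no edge leaves. A node lies in an SE if and only if it is reachable from every node that it reaches.

\subsection{Strategy Evaluation}

\begin{defi}[Response rule]
A \emph{response rule} $R$ assigns a nonempty set $R^i(y)\subseteq\mathcal S^i$ to each player $i$ and joint strategy $y$. We use three rules.
\begin{enumerate}[label=(\roman*)]
\item Best response $(\BR)$: $R^i(y)=\mathbb B^i(y^{-i})$.
\item Strictly best response $(\ST)$: $R^i(y)=\{y^i\}$ if $y^i\in\mathbb B^i(y^{-i})$, and $R^i(y)=\mathbb B^i(y^{-i})$ otherwise.
\item Weakly better response $(\WR)$: $R^i(y)=\{s\mid J^i(s,y^{-i})\ge J^i(y)\}$.
\end{enumerate}
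\end{defi}

The first two rules coincide when best responses are unique.

\begin{defi}[Closed box and preferred strategy]
A \emph{box} is a nonempty product $X=\prod_iX^i$ with $X^i\subseteq\mathcal S^i$. It is \emph{closed} under $R$ if $R^i(y)\subseteq X^i$ for all $y\in X$ and all $i$. The set $\mathcal P_R^i$ of \emph{preferred} strategies of player $i$ is the union of $X^i$ over all minimal closed boxes $X$.
\end{defi}

The associated metric ranks the preferred strategies above the others. A nonempty intersection of closed boxes is closed, so each $y$ lies in a smallest closed box $\cl(y)$. It is obtained from $\{y\}$ by adding responses, one at a time, until none is missing. If $X$ is a minimal closed box, then $\cl(y)=X$ for all $y\in X$.

For two players, let $\HH$ be the bipartite digraph on the disjoint union of $\mathcal S^1$ and $\mathcal S^2$ with an edge from each strategy to each of the opponent's best responses to it. For a two-player symmetric game, \cite{yan} uses two digraphs on $\mathcal S$. The best-response digraph $\GB$ has an edge $s\to s'$ when $s'\in\mathbb B(s)$. The non-dominated digraph has an edge $s\to s'$ unless $s$ strictly dominates $s'$. The unions of their SEs, denoted by $\QB$ and $\QN$, are the preferred sets of the BD metric and the non-dominated metric.

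\begin{lema}[Metrics for two players]\label{lem:metric}
Let $m=2$.
\begin{enumerate}[label=(\roman*)]
\item The minimal boxes closed under $\BR$ correspond to the SEs of $\HH$ through $X\mapsto X^1\sqcup X^2$.
\item In a symmetric game, $\mathcal P_\BR^i=\QB$ and $\mathcal P_\WR^i\subseteq\QN$ for $i=1,2$.
\end{enumerate}
\end{lema}

\begin{proof}
Regarding (i), a box $X$ is closed exactly when no edge leaves $X^1\sqcup X^2$. Every nonempty node set that no edge leaves meets both sides of $\HH$, so it comes from a box.

Regarding (ii), walks in $\HH$ project to walks in $\GB$, and a walk in $\GB$ lifts uniquely once its starting side is chosen. Hence, if a copy of $s$ lies in an SE of $\HH$, then $s\in\QB$. Conversely, let $s\in\QB$ and take any walk in $\HH$ from a copy of $s$. Extend its projection to a closed walk and traverse that walk twice. The lift extends the given walk and returns to the same copy of $s$, which therefore lies in an SE.

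Finally, let $Q$ be an SE of the non-dominated digraph. Each member of $Q$ strictly dominates each nonmember. Thus $Q\times Q$ is closed under $\WR$, and $Q$ contains all best responses. Every box closed under $\WR$ consequently meets $Q\times Q$, and a minimal one lies inside it.
\end{proof}

\subsection{Strategy Learning}

Each player has $L$ slots, each holding one of its strategies. A \emph{state} lists the contents of all slots. It \emph{stores} a joint strategy $y$ if every player $i$ has $y^i$ in some slot.

\begin{algorithm}[t]
\caption{Self-play with $L$ slots}\label{alg:sp}
\KwData{rule $R$, initial state, number of episodes}
\KwResult{$L$ strategies for each player}
\For{each episode}{
Draw a player $i$ and a stored joint strategy $y$\;
Draw a response $s\in R^i(y)$\;
Draw a slot of player $i$ and overwrite it with $s$\;
}
\textbf{return} the contents of the slots
\end{algorithm}

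All draws in Algorithm~\ref{alg:sp} are uniform, although only their supports will matter. The algorithm is a finite Markov chain. Almost surely it enters an SE of its transition digraph and visits each state of that SE infinitely often.

\begin{defi}[Exactness and memory threshold]
The set $\mathcal L_R^i(L)$ of \emph{learnt} strategies consists of those held by player $i$ in some state of some SE of the chain. Self-play is \emph{exact} if $\mathcal L_R^i(L)=\mathcal P_R^i$ for all $i$. The threshold $L_R^*(m,n)$ is the least $L_0\ge1$ such that self-play is exact for every $L\ge L_0$ in every $m$-player game with at most $n$ strategies per player.
\end{defi}

For two-player symmetric games and $L=1$, the rules $\ST$ and $\WR$ give the two algorithms of \cite{yan}. In particular, the set denoted there by $\QST$ is $\mathcal L_\ST^1(1)=\mathcal L_\ST^2(1)$.

\begin{lema}[Criterion for exactness]\label{lem:criterion}
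Suppose that, whenever a state $\sigma$ stores a joint strategy $y$,
\begin{enumerate}[label=(\alph*)]
\item some state reachable from $\sigma$ stores an element of a minimal closed box;
\item for each $i$, each strategy in $\cl(y)^i$ is held by player $i$ in some state reachable from $\sigma$.
\end{enumerate}
Then the boxes formed by the strategies occurring in the individual SEs of the chain are precisely the minimal closed boxes, and self-play is exact. Both conditions hold if every $z\in\cl(y)$ is stored by some state reachable from $\sigma$.
\end{lema}

\begin{proof}
Let $C$ be an SE of the chain. By (a), a state of $C$ stores an element of a minimal closed box $X$. Writing a response to this element into any slot leaves an element of $X$ stored. Doing so slot by slot, we reach a state of $C$ that holds only strategies of $X$. Since $X$ is closed, all states of $C$ have this property. By (b), all strategies of $X$ occur in $C$.

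Conversely, no transition leaves the set of states that hold only strategies of a given minimal closed box $X$. This set contains an SE, whose box is a closed subset of $X$ and hence equals $X$. The last assertion holds because $\cl(y)$ contains a minimal closed box.
\end{proof}

\section{Bridges between Evaluation and Learning}\label{sec:main}

We first settle the two-player case. We then prove matching upper and lower bounds for three or more players, and finally turn to better responses. Table~\ref{tab:results} summarises the thresholds.

\begin{table}[t]
\caption{Memory Thresholds for $n\ge4$}\label{tab:results}
\centering
\begin{tabular}{lcc}
\hline
Rule & $m=2$ & $m\ge3$\\
\hline
Best response & $1$ & $\Theta(\min\{n,mn/\log n\})$\\
Weakly better response & $2$ & $2$\\
\hline
\end{tabular}
\end{table}

\subsection{Learning Preferred Strategies with Two Players}

Call a strategy of a player an \emph{equilibrium strategy} if that player uses it in some PNE.

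\begin{thom}[Best-response self-play with two players]\label{thm:two}
Consider any two-player game.
\begin{enumerate}[label=(\roman*)]
\item Self-play under $\BR$ is exact for every $L\ge1$.
\item Under $\ST$ with $L=1$, the learnt strategies are the equilibrium strategies together with the members of those SEs of $\HH$ that contain no equilibrium strategy.
\item If the game is symmetric and $E\subseteq\mathcal S$ is its set of equilibrium strategies, then
\begin{equation}\label{eq:two}
\QST=E\cup\bigcup_{Q:\,Q\cap E=\emptyset}Q,
\end{equation}
where $Q$ ranges over the SEs of $\GB$. Hence $\QST=\QB$ if and only if $E$ is a union of SEs of $\GB$.
\end{enumerate}
\end{thom}

\begin{proof}
Regarding (i), the algorithm can follow any walk in $\HH$ that starts at a stored strategy. After each step, the last two nodes of the walk are stored. Walking into an SE and taking one more step gives condition (a) of Lemma~\ref{lem:criterion}. Condition (b) holds because the strategies of $\cl(y)$ are the nodes reachable from $y^1$ or $y^2$.

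Regarding (ii), the singleton SEs of the chain are exactly the PNEs. Let $C$ be any other SE, so that $C$ contains no PNE. Say that an edge $a\to b$ of $\HH$ belongs to $C$ if the joint strategy formed by $a$ and $b$ does. Every move within $C$ produces such an edge.

Suppose that $a\to b$ belongs to $C$. Then $a$ is not a best response to $b$, since otherwise they would form a PNE. The owner of $a$ can therefore switch to any best response to $b$, so every edge leaving $b$ belongs to $C$. By induction, all edges of some SE $X$ of $\HH$ belong to $C$. No transition leaves the box of $X$, so $C$ uses exactly the strategies of $X$. A PNE involving a strategy of $X$ would be an edge of $X$ and would lie in $C$. Hence $X$ contains no equilibrium strategy.

Conversely, let $X$ be an SE of $\HH$ without equilibrium strategies. Its box contains an SE of the chain, which is not a singleton. By the preceding argument, the strategies used in it form an SE of $\HH$, which must be $X$.

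Regarding (iii), both players have the same equilibrium strategies. By Lemma~\ref{lem:metric}, a copy of $s$ lies in an SE of $\HH$ exactly when $s$ lies in an SE $Q$ of $\GB$. Lifting walks shows that the former SE projects onto $Q$. Thus (ii) gives \eqref{eq:two}. Since distinct SEs are disjoint, the right side of \eqref{eq:two} equals $\QB$ exactly when $E\subseteq\QB$ and every SE meeting $E$ is contained in $E$.
\end{proof}

\subsection{Sufficient Memory for Three or More Players}

In the \emph{pebble game} on a DAG, a pebble may be put on a node whose parents all carry pebbles, and any pebble may be removed. We allow several pebbles on one node and count all of them. An \emph{$m$-coloured DAG} has a colour $c(v)\in[m]$ at each node $v$, and the parents of each node have distinct colours. A pebble has the colour of its node. Colours will represent players, so we need few pebbles of every colour at the same time.

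For an interval $I$ of nodes and $t\in I$, let $\kappa_i(I,t)$ be the number of edges $u\to v$ with $u,v\in I$, $u<t\le v$ and $c(u)=i$. Note that $\kappa_i(I,t)\le|I|$. The next lemma is a weighted form of the splitting argument behind \cite{hpv,bilardi}.

\begin{lema}[Weighted partition]\label{lem:partition}
Let $\lambda$ be a probability vector on $[m]$, and put
\[
\omega(I)=2+\max_{t\in I}\sum_i\lambda_i\kappa_i(I,t).
\]
For $b\ge2$, each interval of at most $b$ nodes has a partition into intervals $I$ with $\sum_I\omega(I)\le6b/\log b$.
\end{lema}

\begin{proof}
For an interval $K$, let $f(K)\ge2$ be the least value of $\sum_I\omega(I)$ over its partitions into intervals. Give each edge $u\to v$ the weight $\lambda_{c(u)}$, and let $g(K)$ be $2(|K|-1)$ plus the total weight of the edges inside $K$. The edges entering one node weigh at most $1$ in total, so $g(K)\le3|K|$. We show by induction that
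\begin{equation}\label{eq:split}
g(K)\ge f(K)\log\bigl(f(K)/2\bigr).
\end{equation}

Both sides vanish if $|K|=1$. Otherwise the maximum defining $\omega(K)$ is attained at some $t>\min K$. Split $K$ into the nodes $K_1$ below $t$ and the remaining nodes $K_2$. Then $g(K)=g(K_1)+g(K_2)+\omega(K)$. Put $F=f(K_1)+f(K_2)$. We have $F\ge\max\{4,f(K)\}$ and $\omega(K)\ge f(K)$. By induction and the convexity of $x\log(x/2)$,
\begin{align*}
g(K)&\ge F\log(F/4)+f(K)\\
&\ge f(K)\log\bigl(f(K)/4\bigr)+f(K),
\end{align*}
which is \eqref{eq:split}.

Now let $|K|\le b$. If $f(K)\ge2\sqrt b$, then \eqref{eq:split} gives $f(K)\le6b/\log b$. Otherwise $f(K)<2\sqrt b\le6b/\log b$.
\end{proof}

Lemma~\ref{lem:partition} controls only one average over the colours. To control every colour, we choose the partitions during the pebbling and give more weight to the colours that are currently loaded. The exponential weights are borrowed from online load balancing \cite{aspnes}.

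\begin{lema}[Balanced pebbling]\label{lem:balanced}
Let $b\ge2$ be an integer. In an $m$-coloured DAG with at most $b^2$ nodes, any node can be pebbled from the empty configuration with at most
\begin{equation}\label{eq:balanced}
3b\log m+9b^2/\log b
\end{equation}
pebbles of each colour present at any time.
\end{lema}

\begin{proof}
Cut the nodes into at most $b$ consecutive \emph{blocks} of at most $b$ nodes each. We define a recursive procedure $\textsc{Get}(v)$ that delivers one pebble on $v$. Each call has a partition of the block of $v$ into intervals, specified below. Let $I$ be the part containing $v$. The call runs through the stages $t=\min I,\dots,v$. At stage $t$ it does the following.
\begin{enumerate}[label=\arabic*)]
\item It calls $\textsc{Get}(u)$ for each parent $u<\min I$ of $t$ in turn, and keeps the delivered pebbles.
\item It pebbles $t$.
\item If $t<v$, it discards its own pebbles except those on nodes of $I$ with a child in $I$ beyond $t$. If $t=v$, it delivers the pebble on $v$ and discards its other pebbles.
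\end{enumerate}
The parents of $t$ in $I$ were retained at earlier stages, so the moves are legal. The recursion ends because its arguments decrease. During stage $t$, the call owns at most $2+\kappa_i(I,t)$ pebbles of colour $i$: the retained ones, at most one on a parent outside $I$, and possibly one on $t$. Call $2+\kappa_i(I,t)$ its current \emph{charge} in colour $i$.

A call in the same block as its caller inherits the caller's partition. Any other call, including the first, computes the total charge vector $\ell\in\mathbb R^m$ of the suspended calls. It then takes the partition of Lemma~\ref{lem:partition} for
\[
\lambda_i=\frac{2^{\ell_i/(3b)}}{\Phi(\ell)},\qquad \Phi(\ell)=\sum_{j=1}^m2^{\ell_j/(3b)}.
\]

At any moment, group the unfinished calls by block, in the order in which they were made. There are at most $b$ groups. Consider a group with total charge $d$, and let $\ell$ be the total charge of the earlier groups. Those groups have been suspended since this group began, so $\ell$ is the vector that determined its weights $\lambda$. The calls of the group use distinct parts of one partition. Hence
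\[
0\le d_i\le3b,\qquad\sum_i\lambda_id_i\le6b/\log b .
\]
Since $2^x\le1+x$ for $0\le x\le1$,
\[
\Phi(\ell+d)=\Phi(\ell)\sum_i\lambda_i2^{d_i/(3b)}\le\Phi(\ell)\Bigl(1+\frac2{\log b}\Bigr).
\]
As $\Phi(0)=m$, the total charge $\ell^*$ of all groups satisfies $2^{\ell_i^*/(3b)}\le m(1+2/\log b)^b$ for every $i$. Taking logarithms and using $6\log e<9$ gives \eqref{eq:balanced}.
\end{proof}

\begin{thom}[Exactness in all finite games]\label{thm:upper}
Let $m\ge3$. In every game and for every response rule, self-play is exact whenever
\[
L\ge\min\{n,\,42mn/\log n\}.
\]
Moreover, from every initial state, the strategies held infinitely often almost surely form a minimal closed box.
\end{thom}

\begin{proof}
Let a state store $y$, and let $z\in\cl(y)$. By Lemma~\ref{lem:criterion}, it suffices to reach a state that stores $z$.

Build $\cl(y)$ from $\{y\}$ by adding one strategy at a time. For each added strategy, record an already available joint strategy to which it is a response. If $L\ge n$, the algorithm can carry out these additions without losing any strategy, because a player who lacks a strategy holds some other strategy twice.

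Otherwise, make each added strategy a node coloured by its owner. Its parents are the added strategies in its recorded joint strategy. This is an $m$-coloured DAG with at most $mn$ nodes. Put $b=\lceil\sqrt{mn}\rceil$. Then $b^2\le2mn$, since $mn\ge6$, and $\log b\ge\frac12\log n$. The inequality $\log x\le1.07\sqrt x$, applied to $m$ and $n$, gives
\[
3b\log m\le\frac{5mn}{\log n},\qquad\text{while}\qquad\frac{9b^2}{\log b}\le\frac{36mn}{\log n}.
\]
Thus \eqref{eq:balanced} is at most $41mn/\log n\le L-2$.

Keep $y^i$ permanently in one slot of each player $i$, and represent a pebble by a slot holding its strategy. Placing a pebble is then a possible episode. Removing a pebble only declares its slot available for overwriting. For each $i$ with $z^i\ne y^i$ in turn, pebble $z^i$ by Lemma~\ref{lem:balanced} and leave that pebble in place. Each player $i$ uses at most $L-2$ slots besides those for $y^i$ and $z^i$, and the final state stores $z$.
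\end{proof}

\subsection{Necessary Memory for Three or More Players}

To match Theorem~\ref{thm:upper}, we need coloured DAGs that become harder to pebble as the number of colours grows. We start from a variant of the graphs in \cite{egs,abp18}.

\begin{defi}[Local expander]
A DAG on $[M]$ is a \emph{local expander} if, for every interval of $\ell$ nodes and all subsets $A,A'$ of it with $\max A<\min A'$ and $|A|,|A'|\ge\ell/10$, there is an edge from $A$ to $A'$.
\end{defi}

\begin{lema}[Expanders with balanced parents]\label{lem:expander}
Let $M,q\ge2$ be integers, $\nu=\lceil\log M\rceil$ and $h=\lceil1000\nu/q\rceil$. There is a local expander on $[M]$ in which each node has at most $2h$ parents in each residue class modulo $q$.
\end{lema}

\begin{proof}
Include all edges $u\to v$ with $0<v-u\le hq$. They give each node at most $h$ parents per class, and they settle all intervals with $\ell\le hq$.

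For each node $v$ and residue $r$, make $h$ further trials, all independent. A trial draws $j\in[\nu]$ uniformly, and then draws $u$ uniformly from the $2^j$ integers of residue $r$ in $[v-q2^j,v)$. If $u\ge1$, it adds the edge $u\to v$.

Fix an interval with $\ell>hq$ and sets $A,A'$ as in the definition. Choose $j\in[\nu]$ with $\ell\le q2^j<2\ell$. Let $A_r$ be the part of $A$ with residue $r$. A trial for $v\in A'$ and $r$ hits $A$ with probability at least $|A_r|/(\nu2^j)$. The probability of no edge from $A$ to $A'$ is therefore at most
\[
\exp\Bigl(-\frac{h|A||A'|}{\nu2^j}\Bigr)\le\exp\Bigl(-\frac{hq\ell}{200\nu}\Bigr)\le e^{-5\ell}.
\]
For each $\ell$ there are at most $M3^\ell$ choices of the interval and the two sets. The total failure probability is at most $M\sum_{\ell>1000\nu}2^{-\ell}<1$.
\end{proof}

The next lemma is the core of the lower bound. With $O_t=P_t$ it says that a local expander needs linearly many pebbles. We use two sets because each node will later be replaced by a path. Steps 1 and 2 of the proof adapt the good-node arguments of \cite{egs,abp18}, and the use of nested time intervals is in the spirit of \cite{ptc}. The new ingredient is the choice of scale in Step 3.

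\begin{lema}[Linear space for local expanders]\label{lem:space}
Let $\eps=10^{-4}$, and consider a local expander on $[M]$ with $M\ge4$. Let $O_t\subseteq P_t\subseteq[M]$ for $t=0,\dots,T$, with $P_0=\emptyset$ and $M\in O_T$. Suppose that
\begin{itemize}
\item[$(\ast)$] if $u\to v$ is an edge, $a<b$, $v\notin P_a$ and $v\in O_b$, then $u\in O_t$ for some $t\in[a,b)$.
\end{itemize}
Then $|P_t|\ge\eps M/16$ for some $t$.
\end{lema}

\begin{proof}
For integers $r\ge1$, put $\mu_t(v,r)=|P_t\cap(v-r,v+r)|$. Call $v$ \emph{$\theta$-clear} at time $t$ if $\mu_t(v,r)<\theta r$ for all $r\ge1$. For $\theta\le1$ this implies $v\notin P_t$. Put $\theta_1=24\eps$ and $\theta_2=24\theta_1=0.0576$.

\emph{Step 1: If $u<v$ are $\theta_2$-clear at time $a$, and $v\in O_b$ with $b>a$, then $u\in O_t$ for some $t\in(a,b)$.}

We first show that, for $1\le r\le v-u+1$, at least $r/2$ nodes of $[u,u+r)$ are reachable from $u$ by paths avoiding $P_a$. This holds for $r=1$. For $r\ge2$, put $r'=\lceil r/2\rceil\le2r/3$. By induction, the set $A$ of reachable nodes in $[u,u+r')$ has size at least $r'/2\ge r/10$. Among the nodes of $[u+r',u+r)$, fewer than $r/10$ have no parent in $A$, and fewer than $\theta_2r$ lie in $P_a$. The number of reachable nodes is thus at least
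\[
\frac{r'}2+(r-r')-\frac r{10}-\theta_2r\ge\Bigl(\frac23-\frac1{10}-\theta_2\Bigr)r\ge\frac r2 .
\]
Symmetrically, at least $r/2$ nodes of $(v-r,v]$ reach $v$ by paths avoiding $P_a$.

Take $\ell=v-u+1$ and $r=\lfloor\ell/2\rfloor$. The two sets have at least $\ell/6$ nodes each, and the first precedes the second, so an edge joins them. This gives a path from $u$ to $v$ avoiding $P_a$. Apply $(\ast)$ backwards along it. Each time obtained exceeds $a$, because no node of the path lies in $P_a$.

\emph{Step 2: Let $\rho$ be a positive integer with $2\rho<v$. If $\mu_t(v,r)<\theta r$ for all $r\ge\rho$, then more than half of the nodes of $[v-2\rho,v-\rho)$ are $24\theta$-clear at time $t$.}

Each node $u$ of this interval that is not $24\theta$-clear has a radius $r_u\ge1$ with
\[
24\theta r_u\le\mu_t(u,r_u)\le\mu_t(v,r_u+2\rho)<\theta(r_u+2\rho).
\]
Hence $r_u<\rho$, and $(u-r_u,u+r_u)\subseteq(v-3\rho,v+3\rho)$. Take a minimal subfamily of these intervals with the same union. No point lies in three of its members. Summing over the subfamily, the number of such nodes $u$ is at most
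\[
\sum2r_u\le\frac{\sum\mu_t(u,r_u)}{12\theta}\le\frac{2\mu_t(v,3\rho)}{12\theta}<\frac\rho2 .
\]

From now on, assume for contradiction that $|P_t|<\eps M/16$ for all $t$. Let $r_t(v)$ be the largest $r\ge1$ with $\mu_t(v,r)\ge\eps r$, or $0$ if there is none. Then $r_t(v)<M/16$. A \emph{task} is a triple $(v,a,b)$ such that $a<b$, the node $v$ is $\theta_1$-clear at time $a$, and $v\in O_b$.

\emph{Step 3: For each task $(v,a,b)$ with $v>M/2$, there is a task $(u,a',b')$ with $[a',b']\subseteq[a,b]$ and}
\begin{equation}\label{eq:task}
0<v-u\le4r_t(v)\quad\text{for all }t\in[a',b'].
\end{equation}

Replace $a$ by the last time in $[a,b]$ at which $v$ is $\theta_1$-clear. We still have $a<b$, since $v\in P_b$, and now $r_t(v)\ge1$ for all $t\in(a,b]$.

Let $k^*\ge0$ be the largest integer with $2^{k^*+1}<v$. Then $2^{k^*}\ge v/4>M/8$. For $0\le k\le k^*$, let $Z_k$ be the set of nodes of $D_k=[v-2^{k+1},v-2^k)$ that are $\theta_2$-clear at time $a$. By Step 2, $Z_k$ contains more than half of $D_k$. For $z\in\bigcup_kZ_k$, let $\tau(z)$ be the first time $t>a$ with $z\in O_t$. By Step 1, $\tau(z)$ exists, is less than $b$, and is strictly increasing in $z$. Put $\tau_k=\min_{z\in Z_k}\tau(z)$.

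Choose the smallest $k$ for which some $a'\in(a,\tau_k]$ satisfies $r_{a'}(v)<2^k$. The index $k^*$ has this property and the index $0$ does not, so $k$ exists and $k\ge1$. By Step 2 with $\theta=\eps$ and $\rho=2^k$, more than half of $D_k$ is $\theta_1$-clear at time $a'$. Hence some $u\in Z_k$ is $\theta_1$-clear at time $a'$. Put $b'=\tau(u)$. Then
\[
a<a'\le\tau_k\le b'<\tau_{k-1}<b,
\]
and $a'\ne b'$ because $u\notin P_{a'}$. Thus $(u,a',b')$ is a task. By the minimality of $k$, every $t\in(a,\tau_{k-1}]$ satisfies $r_t(v)\ge2^{k-1}\ge(v-u)/4$. This proves \eqref{eq:task}.

\emph{Step 4: Conclusion.} Apply Step 3 repeatedly, starting from the task $(M,0,T)$. The time intervals are nested. We therefore obtain nodes $M=v_0>\dots>v_p$ with $v_p\le M/2$, and a single time $t$, such that $v_j-v_{j+1}\le4\rho_j$ for all $j<p$, where $\rho_j=r_t(v_j)$.

We finish with the Vitali covering argument, treating the intervals as real intervals. Go through the intervals $(v_j-\rho_j,v_j+\rho_j)$ in order of decreasing radius, and select each one that is disjoint from those already selected. For each $j<p$, some selected $i$ has $\rho_i\ge\rho_j$ and $|v_i-v_j|<2\rho_i$. Then $[v_{j+1},v_j]\subseteq(v_i-6\rho_i,v_i+2\rho_i)$. These enlarged intervals cover $[v_p,M]$, so
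\[
\frac M2\le8\sum_{i\text{ selected}}\rho_i\le\frac8\eps\sum_{i\text{ selected}}\mu_t(v_i,\rho_i)\le\frac{8|P_t|}\eps .
\]
This contradicts $|P_t|<\eps M/16$.
\end{proof}

We now turn these graphs into games.

\begin{thom}[Failure with less memory]\label{thm:lower}
There is an absolute constant $c_0>0$ such that the following hold for all $m\ge3$, $n\ge2$ and $L\ge1$.
\begin{enumerate}[label=(\roman*)]
\item If $L<c_0\min\{n,mn/\log n\}$, there is an $m$-player game with at most $n$ strategies per player, unique best responses and no PNE, and an initial state from which self-play under $\BR$ or $\ST$ never holds a preferred strategy.
\item If $L<c_0n/\log n$, the game can be chosen symmetric.
\end{enumerate}
\end{thom}

\begin{proof}
We may assume that $n$ exceeds a suitable absolute constant, because a small $c_0$ makes both claims vacuous for smaller $n$. Let $q$ be a power of $3$ with $3\le q\le\min\{m,\log n\}$, and put
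\[
M=\Bigl\lfloor\frac{q^2n}{50000\log n}\Bigr\rfloor .
\]
Then $4\le M\le n^2$. Take the local expander and the number $h$ of Lemma~\ref{lem:expander}, and put $k=6h+1$ and $N=kM$. We have $h\le3001(\log n)/q$, so $k\le25000(\log n)/q$ and $N/q\le n/2$.

\emph{The coloured DAG.} We replace nodes by paths, as in \cite{abp17}. Start with the path $1\to2\to\dots\to N$, and give $x$ the colour $c(x)\in[q]$ congruent to $x$ modulo $q$. To each expander node $v$ we associate the \emph{segment} $((v-1)k,vk]$ and its \emph{output} $vk$.

Fix $v$ and a colour $i\in[q]$. Since $k$ is coprime to $q$, at most $2h$ parents $u$ of $v$ have $c(uk)=i$. Among any three consecutive integers, one is congruent to neither $i$ nor $i+1$ modulo $q$. The segment of $v$ therefore has at least $2h$ such nodes $x$. Assign distinct ones to these parents $u$, and add the edges $uk\to x$.

After doing this for all $v$ and $i$, the parents of each node $x$ have distinct colours, all different from $c(x)$. Node $1$ has no parent, and the largest parent of each $x\ge2$ is $x-1$.

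\emph{The game.} The strategies of player $i$ are a default strategy $0$, the nodes $x<N$ of colour $i$, and three \emph{goals} $g_0,g_1,g_2$. There are at most $n/2+5\le n$ of them. We identify node $N$ with the goal $g_0$ of player $c(N)$.

For a node $x$, let $\pi(x)$ be the choice of the opponents of player $c(x)$ in which the parents of $x$ are played by their owners and everyone else plays $0$. Its largest entry is $x-1$, so $\pi(x)$ determines $x$. Define $\beta^i(y^{-i})$ as follows.
\begin{enumerate}[label=\arabic*)]
\item If $y^{-i}$ contains a goal and $j$ is the largest goal index in it, then $\beta^i(y^{-i})=g_{(j+1)\bmod3}$.
\item If $y^{-i}=\pi(x)$ for a node $x$ of colour $i$, then $\beta^i(y^{-i})=x$.
\item Otherwise $\beta^i(y^{-i})=0$.
\end{enumerate}
The payoffs are
\begin{equation}\label{eq:payoff}
J^i(s,y^{-i})=
\begin{cases}
1,&s=\beta^i(y^{-i}),\\
1/2,&s=0\ne\beta^i(y^{-i}),\\
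0,&\text{otherwise.}
\end{cases}
\end{equation}
Thus $\beta^i$ is the unique best response, and $\BR$ and $\ST$ coincide.

\emph{There is no PNE.} Suppose that $y$ is a PNE. If one player uses a goal, then all do. Let player $i$ use the largest index $j$. The others use the index $(j+1)\bmod3$, which forces $j=2$. They then all play $g_0$, so player $i$ would switch to $g_1$.

If nobody uses a goal, then some node is played, since otherwise player $1$ would switch to node $1$. The parents of a played node are played, so the smallest played node is $1$. All opponents of player $1$ then play $0$, and player $2$ would switch to node $2$. Both cases are contradictory.

\emph{Only goals are preferred.} Suppose that a closed box $X$ contains no goal. It contains a node, as the all-zero box is not closed. Let $x$ be its largest node. A player $j\ne c(x)$ who faces $x$ within $X$ responds with $0$ or $x+1$, and $x+1$ is not in $X$. Hence $0\in X^j$ for all $j\ne c(x)$.

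If $c(x)\ne1$, then player $c(x)$ responds to zeros with $0$. If $c(x)=1$, then $1\in X^1$, hence $2\in X^2$, and player $1$ responds with $0$ when player $2$ plays $2$ and the others play $0$. So $X$ contains the all-zero joint strategy in either case. By induction along the DAG, $X$ contains every node, including $N=g_0$, a contradiction.

Every closed box therefore contains a goal of some player, and hence a goal of every player. It meets the closed box $\{g_0,g_1,g_2\}^m$, which consequently contains all minimal closed boxes.

\emph{Reaching a goal needs memory.} Start with $0$ in every slot, and suppose that a goal is first held at time $T$. This goal is node $N$. Up to time $T$, a node can enter the memory only if all its parents were held one step earlier.

Let $O_t$ be the set of $v\in[M]$ whose output is held at time $t$. Let $P_t$ be the set of $v$ for which some node of the segment is held at time $t$. Suppose that $v\notin P_a$ and $v\in O_b$ with $a<b$. Going backwards along the segment of $v$, we see that each of its nodes enters the memory during $(a,b]$. So the output of each parent of $v$ is held at some time in $[a,b)$, which is $(\ast)$.

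By Lemma~\ref{lem:space}, at least $\eps M/16$ nodes are held at one time. They belong to $q$ players, so
\begin{equation}\label{eq:lower}
L\ge\frac{\eps M}{16q}\ge c_1\frac{qn}{\log n}
\end{equation}
for an absolute constant $c_1>0$.

Regarding (i), take the largest admissible $q$. Then $q>\frac13\min\{m,\log n\}$, and \eqref{eq:lower} proves the claim for $c_0\le c_1/3$.

Regarding (ii), build the above game with $q=3$ and with $\lfloor n/4\rfloor$ in place of $n$. Give the default strategies of players $1,2,3$ three different names, and those of all other players a common fourth name. Let every player choose from the union of the strategy sets, which has at most $n$ elements.

The response to a list of opposing strategies that contains a goal is as before. The response to a goal-free rearrangement of some $y^{-i}$ of the original game is $\beta^i(y^{-i})$; the names make this well defined. The response to any other list is $g_0$. Pay $1$ for the prescribed response and $0$ otherwise. This game is symmetric and has unique best responses.

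Call a goal-free joint strategy \emph{regular} if it is a rearrangement of one in the original game. One best response turns any goal-free joint strategy into a regular one or introduces a goal. From a regular joint strategy, after renaming the players, the responses are those of the original game until a goal appears. Hence a goal-free PNE or a goal-free closed box would give one in the original game. The arguments about goals are unchanged, so there is no PNE and only goals are preferred. Finally, the runs starting from the players' original default strategies are the same as before, and \eqref{eq:lower} applies with $q=3$ and $\lfloor n/4\rfloor$. Decreasing $c_0$ completes the proof.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together determine the threshold.

\begin{cor}[Memory threshold for best responses]
For $R\in\{\BR,\ST\}$, uniformly in $m\ge3$ and $n\ge2$,
\[
L_R^*(m,n)=\Theta\Bigl(\min\Bigl\{n,\frac{mn}{\log n}\Bigr\}\Bigr).
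\]
In particular, as $n\to\infty$, a memory of $o(n)$ strategies per player suffices for all games if and only if $m=o(\log n)$.
\end{cor}

\begin{rek}
The bound \eqref{eq:lower} applies to more algorithms than Algorithm~\ref{alg:sp}. By \eqref{eq:payoff}, the default strategy always earns at least $1/2$. Any other strategy earns $0$ against every distribution over stored opponents, unless it is the best response to one choice of them. So \eqref{eq:lower} holds for every learner that starts from the default strategies and reaches a goal by adding best responses to such distributions, even with an additive error below $1/2$. This includes the scheme of \cite{psro} with any meta-solver and any rule for discarding strategies. It does not include learners that insert arbitrary strategies, for example by random restarts.
\end{rek}

\subsection{Learning with Weakly Better Responses}

Better responses behave differently for a simple reason. Of any two strategies of a player, one is a weak improvement on the other against given opponents. It is enough to store the worse one and recover the better one later.

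\begin{thom}[Two slots for weakly better responses]\label{thm:better}
Under $\WR$, self-play with $L\ge2$ is exact in every finite game. With $L=1$, it is not exact in some two-player symmetric game with four strategies. Hence $L_\WR^*(m,n)=2$ for all $m\ge2$ and $n\ge4$.
\end{thom}

\begin{proof}
Let $L\ge2$, and let a state $\sigma$ store $y$. Mark two slots of each player $i$, one of which holds $y^i$. A state \emph{displays} $(p,p')$ if the marked slots of each player $i$ hold $p^i$ and $p'^i$, in either order. Call a box $U$ \emph{full} if, for all $p,p'\in U$, some state reachable from $\sigma$ displays $(p,p')$. The box $\{y\}$ is full, because $y^i\in R^i(y)$.

Let $U$ be full, let $x\in U$ and $s\in R^i(x)$, and obtain $U'$ by adding $s$ to $U^i$. We show that $U'$ is full. Take $p,p'\in U'$. For each player $j$, consider the opponents
\[
z_j=(p^1,\dots,p^{j-1},x^{j+1},\dots,x^m).
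\]
Name the two strategies $p^j,p'^j$ as $w^j,\bar w^j$ so that $J^j(w^j,z_j)\le J^j(\bar w^j,z_j)$.

A state displaying $(x,w)$ is reachable from $\sigma$. This is immediate if $w\in U$. Otherwise $w^i=s$; we first reach a state displaying $(x,(x^i,w^{-i}))$ and then overwrite one marked copy of $x^i$ with $s$.

Now, for $j=1,\dots,m$ in turn, overwrite the marked $x^j$ with $\bar w^j$. This is a possible episode, since at that moment $(w^j,z_j)$ is stored and $\bar w^j\in R^j(w^j,z_j)$. The final state displays $(p,p')$. By induction $\cl(y)$ is full, and Lemma~\ref{lem:criterion} gives exactness.

For $L=1$, consider the symmetric game with row payoffs
\[
\begin{array}{c|cccc}
&s_1&s_2&s_3&s_4\\\hline
s_1&0&2&3&1\\
s_2&3&0&2&1\\
s_3&2&3&0&1\\
s_4&1&1&1&0
\end{array}
\]
The six joint strategies $(s_a,s_b)$ with distinct $a,b\le3$ form a cycle that no transition leaves. Every other joint strategy reaches this cycle. It is thus the only SE, and $s_4$ is not learnt. Every closed box contains the cycle, hence $(s_1,s_1)$, and hence the better response $s_4$ of each player. So $s_4$ is preferred. Adding players with a single strategy extends the example to all $m$.
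\end{proof}

\section{Numerical Examples}\label{sec:examples}

The following two examples can be checked by hand. In both, a listed best response earns $1$ and every other strategy earns $0$.

First, consider the two-player symmetric game with
\[
\begin{array}{c|ccccccc}
s&1&2&3&4&5&6&7\\\hline
\mathbb B(s)&2&3&1&5&4,6&5&1,4
\end{array}
\]
The SEs of $\GB$ are $\{1,2,3\}$ and $\{4,5,6\}$, and $E=\{4,5,6\}$. There are mutual best-response pairs, so \cite[Theorem~1]{yan} does not apply. Theorem~\ref{thm:two} gives $\QST=\QB=[6]$. If $\mathbb B(6)$ is changed to $\{4\}$, then $E=\{4,5\}$, and strategy $6$ is preferred but not learnt. If instead $7$ is added to $\mathbb B(7)$, then strategy $7$ is learnt but not preferred.

Second, consider three players with strategies $0,1,g_0,g_1,g_2$, who respond to goals as in Theorem~\ref{thm:lower}. Player $1$ responds to $(y^2,y^3)=(0,0)$ with $1$. Player $2$ responds to $(y^1,y^3)=(0,1)$ with $1$. Player $3$ responds to $(y^1,y^2)=(1,0)$ with $1$ and to $(1,1)$ with $g_0$. All other responses are $0$. For $L=1$, the joint strategies on the cycle
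\[
000\to100\to101\to001\to011\to010\to000
\]
form an SE. A closed box that meets this cycle contains $110$, and a closed box containing $110$ or $111$ contains a goal. So only goals are preferred, and self-play is not exact although there is no PNE. With $L=2$, player $1$ can keep strategy $1$ in a spare slot until player $2$ has learnt strategy $1$. Player $3$ can then learn $g_0$.

\section{Conclusion}\label{sec:conclusion}

We characterised the two-player symmetric games in which strictly best-response self-play agrees with the BD metric, and extended the agreement between evaluation and learning to all finite games. With $m\ge3$ players, best responses require $\Theta(\min\{n,mn/\log n\})$ stored strategies per player, while weakly better responses require two. The results concern long-run behaviour and give no efficient bound on the number of episodes. The constants have not been optimised. Within the class of symmetric games, our bounds match for every fixed $m\ge3$ and differ by a factor of order $\min\{m,\log n\}$ in general. Closing that gap remains open.

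\end{document}
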